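# The global optimum of Laplace-mixture decoding can be arbitrarily worse than basis pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Ravazzi and Magli estimate a compressible signal by minimizing the negative log-posterior of a two-component Laplace mixture, jointly over the signal and the two scales. A small parameter $\epsilon$ keeps the scales positive. We determine what is obtained when this nonconvex problem is solved exactly.

Let the signal be drawn from the mixture itself, with a fraction $p<1/2$ of entries at scale $\beta$ and the others at scale $\alpha$. Let it be measured without noise by an $m\times n$ Gaussian matrix, with $m/n\to\delta\in(p,1)$, and assume $e^{-o(n/\log n)}\le\epsilon=o(n)$. We prove that, as $n\to\infty$ and then $\alpha/\beta\to0$, every global minimizer has mean square error of order at least $\alpha^{4/3}\beta^{2/3}$. If $\delta\ge C_0\,p\log(1/p)$, for an absolute constant $C_0$, the error is asymptotic to $M\alpha^{4/3}\beta^{2/3}$ with an explicit $M=M(\delta,p)$. Basis pursuit then has error $O(\alpha^2)$, so exact optimization loses an unbounded factor on its own signal model.

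**Keywords:** Compressed sensing, MAP estimation, Laplace mixture models, Lower bounds, Degenerate likelihood

## 1 Introduction

We consider the recovery of an approximately sparse vector $x^\star\in\mathbb R^n$ from $m<n$ measurements $y=Ax^\star$. Basis pursuit (BP) returns the solution of least $\ell_1$ norm. It is the maximum a posteriori (MAP) estimate under a Laplace prior, although that prior does not generate compressible vectors [2].

Ravazzi and Magli [1] replace the prior by a two-component Laplace mixture model (2-LMM), which does generate such vectors and fits wavelet coefficients better. They estimate its two scales together with the signal, and attack the resulting problem by iterative shrinkage-thresholding. Their theory covers convergence to stationary points and gives an error bound under conditions on the limit.

It is natural to ask how much better optimization could add. We answer in a setting favorable to the method: the signal follows the 2-LMM, the mixing weight is known, there is no noise, and the minimization is exact. Let $\alpha\ll\beta$ be the true scales, and let the regularization parameter be sublinear in $n$ and not almost exponentially small. For Gaussian matrices in the proportional regime, the mean square error (MSE) is then at least of order $\alpha^{4/3}\beta^{2/3}$. With the usual order of measurements, we prove a matching upper bound with the same constant.

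The cause is overfitting over the choice of support. Among exponentially many supports, a few reproduce $y$ almost exactly with slightly fewer than $m$ columns. Once the fitted small scale collapses, the cost function rewards these coincidences more than it rewards accuracy.

### 1.1 Outline

Section 2 defines the model and the decoder. Section 3 explains the exponent informally. Section 4 states the results and compares them with earlier work, and Section 5 concludes. All proofs are in Appendices 1–4.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathsf{MSE}(x)=\|x-x^\star\|^2/n$. For $Z\subseteq[n]$, $x_Z$ and $N_Z$ denote the entries of a vector and the rows of a matrix indexed by $Z$, and $U_Z=\|x^\star_Z\|^2$. The least singular value is $s_{\min}$. We put $H(t)=-t\log t-(1-t)\log(1-t)$ and $\mu=\sqrt{2/\pi}$. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$ with $\delta,p,\alpha,\beta$ fixed.

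## 2 Mathematical formulation

### 2.1 Signal and measurements

Fix $0<p<1/2$ and $p<\delta<1$. The entries of $x^\star$ are independent. Each is $\mathsf{Laplace}(0,\alpha)$ with probability $1-p$ and $\mathsf{Laplace}(0,\beta)$ with probability $p$. Let $P$ and $Q$ be the sets of indices drawn from the first and the second component.

The matrix $A\in\mathbb R^{m\times n}$ is independent of $x^\star$ and has i.i.d. $\mathsf N(0,1/m)$ entries, with $m/n\to\delta$. We observe $y=Ax^\star$.

### 2.2 The 2-LMM decoder

We write $a,b$ for the fitted scales. The cost function of [1, Eqs. (10)–(11)] is

$$
V(x,\pi,a,b)=\frac\epsilon a+\frac\epsilon b+\sum_{i=1}^n\left[\pi_i\Big(\frac{|x_i|}a+\log\frac a{1-p}\Big)+(1-\pi_i)\Big(\frac{|x_i|}b+\log\frac bp\Big)-H(\pi_i)\right].
$$

With $K=\lfloor pn\rfloor\ge1$, the decoder solves

$$
\min V(x,\pi,a,b)\quad\text{s.t.}\quad Ax=y,\quad \pi\in[0,1]^n,\quad\|\pi\|_0\le n-K,\quad 0<a\le b. \tag{1}
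$$

The ordering $a\le b$ is the one stipulated by the model. Minimizers exist for every $\epsilon>0$, by (5) below.

Unless stated otherwise, $\epsilon=\epsilon_n$ is deterministic and

$$
L:=\log(n/\epsilon)\to\infty,\qquad L=o(n/\log n). \tag{2}
$$

This includes every constant $\epsilon$ and every negative power of $n$.

## 3 Discussion: where the exponent comes from

This section is informal and is not used in the proofs.

A basic solution of $Ax=y$ has $n-m$ zeros. It lets $a$ fall to about $\epsilon/n$, whatever the value of $\alpha$. Each further entry smaller than $\epsilon/n$ then lowers $V$ by about $L$.

A given basic solution has $d$ such extra entries with probability about $e^{-dL}$. The best member of a family of $e^{\Sigma}$ basic solutions therefore gains $dL\approx\Sigma$. The parameter $\epsilon$ cancels, and a family is rewarded by the logarithm of its size.

Now group the basic solutions by the typical error $\sigma$ of their nonzero entries, where $\alpha\ll\sigma\ll\beta$. Accurate solutions are rare: accuracy $\sigma$ reduces $\Sigma$ by about $n(1-\delta)\alpha^2/\sigma^2$. Inaccurate solutions have a larger $\ell_1$ norm, which costs a multiple of $n\sigma/\beta$. The two effects balance at $\sigma^3\asymp\alpha^2\beta$.

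## 4 Main results

### 4.1 Error of the global minimizer

Define

$$
z=\frac{1-\delta}{\delta-p},\qquad I=\int_0^\infty\log\big(1+ze^{-v^2/2}\big)\,dv,\qquad \kappa=\frac{\mu\,\delta(\delta-p)}p-pI, \tag{3}
$$

and

$$
M=\delta\left(\frac{2(1-\delta)}\kappa\right)^{2/3}\ \text{ if }\kappa>0,\qquad M=\infty\ \text{ otherwise}. \tag{4}
$$

**Theorem 1** (lower bound on the error). *Assume the model of Section 2.1 and condition (2). Let $M'<M$. If $\alpha/\beta$ is small enough, depending only on $\delta,p,M'$, then w.h.p. every minimizer of (1) has $a=o(1)$ and*

$$
\mathsf{MSE}(x)\ge M'\alpha^{4/3}\beta^{2/3}.
$$

**Theorem 2** (the constant is sharp). *There are absolute constants $C_0,C_1$ with the following property. In the setting of Theorem 1, suppose that $\delta\ge C_0\,p\log(1/p)$. Then $\kappa>0$. For every $M''>M$, if $\alpha/\beta$ is small enough, then w.h.p. every minimizer of (1) satisfies*

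$$
\mathsf{MSE}(x)\le M''\alpha^{4/3}\beta^{2/3},
$$

*while BP has MSE at most $C_1\alpha^2/p$.*

The bound for BP is classical. Under the hypotheses of Theorem 2, the error of (1) thus exceeds that of BP by a factor of order at least $(\beta/\alpha)^{2/3}$. The proofs apply equally to feasible points whose cost is within $o(n)$ of the minimum.

Two simple modifications do not produce an improvement over BP either. The second is the penalized problem [1, Eq. (12)].

**Proposition 1.** *Assume the model of Section 2.1.*

1. *Fix $n$ and $m$ with $1\le K\le m<n$, and let $\epsilon\to0$. Almost surely, the minimizing signals of (1) stay bounded and all their limit points are BP solutions.*
2. *Fix $\lambda>0$ and let $\epsilon=o(n)$. Remove the constraint $Ax=y$ from (1) and minimize $\frac12\|y-Ax\|^2+\lambda V$. Then w.h.p. every minimizer has $\|x\|_1=o(n)$ and $\mathsf{MSE}(x)\ge\mathsf{MSE}(0)-o(1)$.*

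### 4.2 Relation to prior literature

The closest negative result is due to Gribonval, Cevher and Davies [2]. For priors with finite fourth moment, they prove that least squares beats an oracle sparse decoder at small $\delta$. They also show that BP performs poorly on Laplace data, for which it is the MAP decoder. In that example both errors are comparable to the signal energy. Here BP is accurate, and the loss is unbounded. Other distortions of MAP estimates are described by Nikolova [3].

That mixture likelihoods become unbounded when a scale vanishes goes back to Kiefer and Wolfowitz [4]. For directly observed normal mixtures, a fixed inverse-gamma penalty restores consistency [5]. The term $\epsilon/a$ plays the same role in (1). Theorem 1 shows that, when the observations are compressed and the signal is optimized as well, no weight $\epsilon$ satisfying (2) prevents the collapse.

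Global minimizers of $\ell_q$-regularized least squares, $q<1$, are analyzed by the nonrigorous replica method in [6]. With optimal tuning, they are predicted to beat the Lasso at low noise. The link between the number of supports and the best sparse approximation error appears in the rate-distortion bounds of [7] and the replica calculation of [8]. We use this idea for supports of size $m-o(n)$, where we prove the required count and show that the corresponding approximation error is attained. We know of no earlier determination of the error of (1).

Lemma 3 combines a second moment estimate with concentration, a device due to Frieze [9]. Its extraction of well-spread subfamilies is in the spirit of [10].

Message-passing methods that learn mixture parameters [11, 12] compute different estimators and are not covered by our results.

## 5 Conclusions

Under (2), exact solution of the noiseless 2-LMM problem gives a root mean square error of order at least $\alpha^{2/3}\beta^{1/3}$ on the model's own signals, in the limits considered here. With the usual order of measurements this rate and its constant are exact, while BP achieves order $\alpha$.

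The results concern global minimizers. They do not bound the error of the local minima found by the algorithms of [1], and so do not contradict the experiments there. They are also asymptotic: the construction has corrections of relative order $1/L$, which vanish slowly for constant $\epsilon$. We have not analyzed $\epsilon$ proportional to $n$, or a penalty $\lambda$ that varies with $n$.

## 6 Appendix 1: preliminaries and proof of Proposition 1

Dividing $x^\star,x,a,b,\epsilon$ by $\beta$ changes $V$ by a constant, so we take $\beta=1$. We condition on $x^\star$, $P$ and $Q$, and use freely the convergence of their empirical distributions and moments.

Terms $o(\cdot)$ refer to $n\to\infty$ and are uniform over the points considered. Constants $c,C>0$ and those in $O(1)$, $O(\sqrt n)$, $O(n)$ may depend on $\alpha$. When $\alpha$, $\sigma$ or $\eta$ appears inside $O(\cdot)$, the implied constant is independent of all three.

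We use the following facts about standard Gaussian matrices and vectors.

- **(G1)** For $j\ge k$, the singular values of a $j\times k$ matrix lie within $\sqrt k+t$ of $\sqrt j$ with probability at least $1-2e^{-t^2/2}$ [13].
- **(G2)** For $j\ge k\ge2$, such a matrix satisfies $\mathbb P(s_{\min}\le t)\le\big(e\sqrt j\,t/(j-k+1)\big)^{j-k+1}$ [14, Prop. A.3].
- **(G3)** If $B$ is $k\times j$, $j\ge k$, and $w\ne0$, the least-norm solution of $B\xi=w$ satisfies $\|w\|^2/\|\xi\|^2\sim\chi^2_{j-k+1}$ [15, Thm. 3.2.12].
- **(G4)** A 1-Lipschitz function of $g\in\mathbb R^k$ deviates from its mean by $t$ or more with probability at most $2e^{-t^2/2}$. The same bound holds for the deviation of $\|g\|$ from $\sqrt k$. Moreover $\mathbb P(\operatorname{dist}(g,\mathcal A)>t)\le e^{-t^2/4}/\mathbb P(g\in\mathcal A)$ [16].
- **(G5)** If $g,g'$ are jointly Gaussian with $\mathbb E g'g^\top=\rho\,\mathrm{Id}$, and $\mathcal A,\mathcal A'$ have Gaussian measure $q$, then $\mathbb P(g\in\mathcal A,g'\in\mathcal A')\le q^{2/(1+|\rho|)}$ (hypercontractivity, [17]).

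The kernel of a Gaussian matrix is uniformly distributed. We may therefore realize a kernel of dimension $D$ as the range of an $n\times D$ standard Gaussian matrix $N$, and write the solutions of the linear system as $x=x^\star+N\xi$.

Let $N_Z'$ be $N_Z$ followed by the projection orthogonal to $x_Z^\star$. We regard it as a $(|Z|-1)\times D$ standard Gaussian matrix. The three objects $N_Z'$, $N_Z^\top x^\star_Z$ and $N_{Z^c}$ are independent, and $\|N'_Z\xi\|\le\|x_Z\|$.

**Lemma 1.** *Let $D/n\to1-\delta$ and $\phi(\gamma)=\gamma e^{-1-1/\gamma}$. W.h.p. the following hold for all $\xi$ and $Z$, with $x=x^\star+N\xi$.*

*(a) $\frac\delta2\sqrt n\|\xi\|\le\|N\xi\|\le2\sqrt n\|\xi\|$, and $U_Z\ge cn$ if $|Z|\ge D/2$.*

*(b) $s_{\min}(N'_Z)\ge\phi(d/n)\sqrt n$ if $|Z|=D+d$ with $d\ge1$.*

*(c) For each $\gamma>0$ there is $c_\gamma>0$ such that $\|x_Z\|\ge c_\gamma\sqrt n(1+\|\xi\|)$ if $|Z|\ge D+\gamma n$. Also $\|x\|_1\ge cn(1+\|\xi\|)$.*

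*Proof.* Part (a) follows from (G1) and the fact that the signal law has no atom at zero. By (G2), part (b) fails for a given $Z$ with probability at most $e^{-n}$, and there are at most $2^n$ sets.

For (c), combine $\|x_Z\|\ge\phi(\gamma)\sqrt n\|\xi\|$ with $\|x_Z\|\ge\sqrt{U_Z}-2\sqrt n\|\xi\|$. Applying the result to the $D+\lceil\delta n/2\rceil$ smallest entries of $x$ shows that every other entry has modulus at least $c_{\delta/2}(1+\|\xi\|)$. □

The minimum over $\pi_i\in[0,1]$ of the $i$th summand of $V$ is $-\log\Lambda_i$, where

$$
\Lambda_i=\frac{1-p}ae^{-|x_i|/a}+\frac pbe^{-|x_i|/b}\le\frac1ae^{-|x_i|/b}.
$$

At least $K$ of the $\pi_i$ vanish. Hence

$$
V\ge\frac\epsilon a+(n-K)\log a+\frac{\epsilon+\|x\|_1}b+K\log b. \tag{5}
$$

In particular, the sublevel sets of $V$ are compact. Put

$$
w_n=(n-m)\log\frac{e\epsilon}{(n-m)(1-p)}.
$$

**Lemma 2** (collapse of the small scale). *Let $(x,\pi,a,b)$ be feasible for (1), with $V\le0$ and $\|x\|_1\ge cn$. Put $\ell=\log(1/a)$, $\tau=a\ell^2$ and $Z=\{i:|x_i|\le\tau\}$, and write $|Z|=n-m+d$. Then $\ell\ge-V/n$, and for large $\ell$,*

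$$
V\ge w_n-d\ell-d\log(1-p)+(m-d)\log\frac{e\|x\|_1}{p(m-d)}-n\,\omega(\ell), \tag{6}
$$

*where $\omega(\ell)\to0$ as $\ell\to\infty$, at a rate depending only on $c$ and $p$.*

*Proof.* By (5), $0\ge V\ge-n\ell+\|x\|_1/b+K\log(b/a)$. This gives $\ell\ge-V/n$ and $b\ge c/\ell$, so $a/b\to0$. Since $K\ge pn/2$, it also gives $b/a\le e^{2\ell/p}$.

For $i\in Z$ we have $\Lambda_i\le\frac{1-p}a(1+a/b)$. For $i\notin Z$, the first term of $\Lambda_i$ is at most $p^{-1}e^{2\ell/p-\ell^2/2}$ times the second. Therefore

$$
V\ge\frac\epsilon a+|Z|\log\frac a{1-p}+\frac{\|x_{Z^c}\|_1}b+(m-d)\log\frac bp-n\,\omega(\ell).
$$

Now use $\epsilon/a+(n-m)\log\frac a{1-p}\ge w_n$, minimize over $b$, and note that $\|x_{Z^c}\|_1\ge(1-\tau/c)\|x\|_1$. □

*Proof of Proposition 1.* (1) In this part all limits are as $\epsilon\to0$. Almost surely, $y$ is not in the span of any $m-1$ columns, and there is a BP solution $x^{\rm BP}$ with exactly $m$ nonzeros. Take $\pi$ to be the indicator of its zeros, $a=\epsilon/(n-m)$ and $b=\|x^{\rm BP}\|_1/m$. This shows

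$$
\min V\le w_n+m\log\frac{e\|x^{\rm BP}\|_1}{pm}+o(1)\to-\infty .
$$

So Lemma 2 applies to the minimizers, with $\ell\to\infty$.

Eventually $d\le0$, since otherwise $y$ would be within $O(\tau)$ of the span of $m-1$ columns. If $d<0$, the right side of (6) exceeds the bound above by at least $\ell-O(1)$. Thus $d=0$, and (6) gives $\|x\|_1\le\|x^{\rm BP}\|_1+o(1)$.

(2) Minimizing (5) over $a$ and $b$ gives $V\ge n\log(\epsilon/n)+K\log(1+\|x\|_1/\epsilon)$. The point $x=0$, $\pi=0$, $a=b=\epsilon/n$ has $V=n\log(\epsilon/n)+O(n)$, and $\|y\|^2=O(n)$ w.h.p. Hence every minimizer has $\|x\|_1=O(\epsilon)=o(n)$. All but $o(n)$ of its entries are then $o(1)$, and any $o(n)$ entries of $x^\star$ carry energy $o(n)$. □

## 7 Appendix 2: an upper bound on the optimal cost

Define

$$
v_n=w_n+m\log\frac e\delta,\qquad \Phi(s)=\frac{1-\delta}{s^2}+\kappa s,
$$

$$
h=(1-p)H\Big(\frac{1-\delta}{1-p}\Big)=(1-p)\log(1+z)-(1-\delta)\log z>0.
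$$

Also let $f_\sigma(t)=\mathbb E|t+\sigma g|$ with $g\sim\mathsf N(0,1)$. This function increases with $\sigma$, and

$$
\max\{|t|,\mu\sigma\}\le f_\sigma(t)\le|t|+\mu\sigma .
$$

**Proposition 2.** *Assume (2) and fix $s,\eta>0$. If $\alpha$ is small enough, then w.h.p. the minimum in (1) is at most*

$$
v_n-nh+n\alpha^{2/3}\big(\Phi(s)+\eta\big).
$$

We will solve all but $d=o(n)$ of the equations in exponentially many sparse ways. The next lemma shows that one of these solutions nearly satisfies the remaining equations.

**Lemma 3.** *Fix $\varrho>0$ and $0<h'<h_0$. Let $F$ be a subset of the unit ball of $\mathbb R^n$ with pairwise distances at least $\varrho$ and $|F|\ge e^{h_0n}$. Let $G$ be a $d\times n$ standard Gaussian matrix, where $d/n\to0$ and $d/\log n\to\infty$. Then w.h.p.*

$$
\min_{v\in F}\|Gv\|\le\sqrt d\,e^{-h'n/d}.
$$

*Proof.* Fix $R\ge2$ and $0<\gamma<h_0/2$. We first prove a statement at one scale.

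*Claim.* Let $F'\subseteq F$ with $|F'|\ge e^{2\gamma n}$, and let $w_v\in\mathbb R^d$, $v\in F'$, satisfy $\|w_v\|\le\sqrt d$. With probability at least $1-e^{-cd}$, at least $(CR)^{-d}|F'|$ points satisfy

$$
\|w_v+Gv\|\le\sqrt d/R. \tag{7}
$$

Here $C$ depends only on $\varrho$.

*Step 1: clusters.* As long as more than $e^{\gamma n}$ points of $F'$ remain, remove a subset $\mathcal C$ maximizing $\log|\mathcal C|-\gamma nr^2$, where $r$ is the radius of its smallest enclosing ball. Let $u$ be the center of that ball. The maximum is positive, so $|\mathcal C|\ge2$ and $r\ge\varrho/2$.

By maximality, a ball of radius $r'\le r$ contains at most a fraction $e^{-\gamma n(r^2-r'^2)}$ of $\mathcal C$. For a unit vector $\nu$ and $0\le t\le r$, the points of $\mathcal C$ with $\langle v-u,\nu\rangle\ge t$ lie in the ball of center $u+t\nu$ and radius $\sqrt{r^2-t^2}$. Their fraction is therefore at most $e^{-\gamma nt^2}$.

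Let $\hat u=u/\|u\|$, or $\hat u=0$ if $u=0$, and put $v^\perp=v-\langle v,\hat u\rangle\hat u$. If $\|v^\perp\|<r/2$, then $|\langle v-u,\hat u\rangle|\ge r/2$ or $\|v-u\|\le r/\sqrt2$. Such points form a fraction $o(1)$ of $\mathcal C$, and we discard them.

The remaining points have $\|v^\perp\|\ge\varrho/4$. For each of them, the fraction of remaining $v'\in\mathcal C$ with $|\cos(v^\perp,v'^\perp)|\ge t$ is at most

$$
4e^{-\gamma nt^2\varrho^2/16}. \tag{8}
$$

For large $n$, the trimmed clusters cover at least half of $F'$.

*Step 2: one cluster.* Condition on $G\hat u$, which has norm at most $2\sqrt d$ except with probability $2e^{-d/2}$. Then $w_v+Gv$ is the sum of $Gv^\perp$ and a fixed vector of norm at most $3\sqrt d$.

A ball of radius $\sqrt d/(2R)$ contains a cube of side $1/R$. Bounding the density of $Gv^\perp$ from below, we find that $\|w_v+Gv\|\le\sqrt d/(2R)$ has probability at least $q=(C'R)^{-d}$, with $C'=C'(\varrho)$. Choose sub-events of probability exactly $q$, each determined by $Gv^\perp$. Let $\Xi$ be the fraction of them that occur.

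By (G5) and (8), for every $t>0$,

$$
\mathbb E\,\Xi^2/q^2\le q^{-2t}+4q^{-2}e^{-\gamma nt^2\varrho^2/16}.
$$

Since $d=o(n)$ and $t$ is arbitrary, the left side is $e^{o(d)}$. The Paley–Zygmund inequality gives $\mathbb P(\Xi\ge q/2)\ge e^{-o(d)}$.

By (G4), except with probability $e^{-d/(16R^2)+o(d)}$, the restriction of $G$ to $\hat u^\perp$ is within Frobenius distance $\sqrt d/(2R)$ of this event. In that case a fraction $q/2$ of the cluster satisfies (7). By Markov's inequality, the clusters for which this happens cover a quarter of $F'$ with probability at least $1-e^{-cd}$. This proves the claim.

*Step 3: iteration.* Write $G=\sqrt{1-R^{-2}}\sum_{k\ge0}R^{-k}G_k$ with independent standard Gaussian $G_k$. Let $F_k$ be the set of $v\in F$ with $\|\sum_{j<k}R^{-j}G_jv\|\le R^{-k}\sqrt d$. Apply the claim conditionally to $F_k$ and $G_k$, with $w_v=R^k\sum_{j<k}R^{-j}G_jv$, for all

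$$
k<J:=\left\lfloor\frac{(h_0-2\gamma)n}{d\log(CR)}\right\rfloor .
$$

Since $Je^{-cd}\to0$, w.h.p. $F_J$ is nonempty. Choose $v\in F_J$ using only $G_0,\dots,G_{J-1}$. The remaining terms contribute at most $2R^{-J}\sqrt d$ w.h.p., so $\|Gv\|\le3R^{-J}\sqrt d$. Taking $\gamma$ small and $R$ large finishes the proof. □

**Lemma 4** (many sparse solutions). *Fix $s,\eta>0$, let $\alpha$ be small enough, and put $\sigma=s\alpha^{2/3}$. Let $D/n\to1-\delta$. W.h.p. the space $x^\star+N\mathbb R^D$ contains a set $F$ with pairwise distances at least $c\sqrt n$ and*

$$
\log|F|\ge n\Big[h+pI\sigma-(1-\delta)\frac{\alpha^2}{\sigma^2}-\eta\alpha^{2/3}\Big],
$$

*such that every $x\in F$ has at least $D$ zero entries and $\|x\|_1\le n[p+(\delta-p)\mu\sigma+\eta\alpha^{2/3}]$.*

*Proof.* It suffices to treat small $\eta$ and obtain error terms $O(\eta^{1/3}\alpha^{2/3})$. Implied constants may depend on $s,\delta,p$. We choose $\alpha$ after $\eta$.

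*Step 1: candidate zero sets.* Give each $W\subseteq Q$ the weight $z^{|W|}e^{-U_W/(2\sigma^2)}$. The total weight is

$$
\prod_{i\in Q}\big(1+ze^{-(x_i^\star)^2/(2\sigma^2)}\big)=\exp\big(n[pI\sigma+O(\sigma^2)]\big).
$$

Under the normalized weights, index $i$ is included with probability at most $ze^{-(x_i^\star)^2/(2\sigma^2)}$. So $|W|$ has mean $O(\sigma)n$ and $U_W$ has mean $O(\sigma^3)n$.

Apply Markov's inequality, and then the pigeonhole principle to the $O(n^2)$ remaining values of $(|W|,\lfloor U_W\rfloor)$. We obtain a family $\mathcal W$ with common values $|W|=j=O(\sigma)n$ and $\lfloor U_W\rfloor=u_0=O(\sigma^3)n$, such that

$$
\log|\mathcal W|+j\log z-\frac{u_0}{2\sigma^2}\ge n[pI\sigma-O(\sigma^2)].
$$

Put

$$
u=u_0+2(1-\delta)\alpha^2n,\qquad\theta=\lceil u/\sigma^2\rceil,\qquad r_0=\lceil\alpha n\rceil,\qquad r_1=\lceil\theta/\eta\rceil .
$$

The ratio $\theta/(\alpha^{2/3}n)$ is bounded above and below independently of $\alpha$.

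For $r_0\le r\le r_1$, let $\mathcal Z_r$ consist of the sets $Z$ with $|Z|=D-r$ and $Z\cap Q\in\mathcal W$. Stirling's formula gives $\log\binom{|P|}{D-j-r_0}=nh+j\log z+O(\alpha)n$. Hence

$$
\log|\mathcal Z_{r_0}|-\frac\theta2\ge n\Big[h+pI\sigma-(1-\delta)\frac{\alpha^2}{\sigma^2}-O(\alpha)\Big]. \tag{9}
$$

*Step 2: a weighted count.* Let $\xi_Z$ be the least-norm solution of $N_Z\xi=-x_Z^\star$, and put $Y_Z=\sigma^2/\|\xi_Z\|^2$. By (G3), $Y_ZU_Z/\sigma^2\sim\chi^2_{r+1}$ for $Z\in\mathcal Z_r$.

Call $Z$ *admissible* if $U_Z\ge(1-\eta)u$ and $Y_Z\le2/\eta$. Both properties persist when $Z$ grows. Let $T_r$ be the average over $\mathcal Z_r$ of $Y_Z^{\theta/2}\mathbf 1\{Z\text{ admissible}\}$.

By Chebyshev's inequality, all but a fraction $o(1)$ of $\mathcal Z_{r_1}$ satisfy $|U_Z-u|\le\eta u$. By concentration of $\chi^2_{r_1+1}$ and Markov's inequality, w.h.p. at least half of $\mathcal Z_{r_1}$ is admissible and has $Y_Z\ge(1-\eta)/\eta$. Thus

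$$
T_{r_1}\ge\tfrac12\big((1-\eta)/\eta\big)^{\theta/2}. \tag{10}
$$

Let $Z\in\mathcal Z_r$ with $r>r_0$, let $i\in P\setminus Z$, and let $\Pi$ project onto $\ker N_Z$. Then

$$
\|\xi_{Z\cup\{i\}}\|^2=\|\xi_Z\|^2+\frac{(x_i^\star+\langle N_i,\xi_Z\rangle)^2}{\|\Pi N_i\|^2}.
$$

Given $N_Z$, the ratios $(Y_{Z\cup\{i\}}/Y_Z)^{\theta/2}\in[0,1]$ are therefore independent over $i$. Since $\xi_Z\perp\ker N_Z$, the $i$th ratio is distributed as $(1+(g+t_i)^2/\chi_r^2)^{-\theta/2}$, with $g$ and $\chi^2_r$ independent and $t_i=x_i^\star/\|\xi_Z\|$.

Using $1+v\le e^v$, Jensen's inequality and $\mathbb E[1/\chi_r^2]=1/(r-2)$, its mean is at least

$$
\mathbb E\exp\Big(-\frac{\theta(g+t_i)^2}{2(r-2)}\Big)\ge\rho_re^{-t_i^2/2},\qquad\rho_r=\Big(\frac{r-2}{r-2+\theta}\Big)^{1/2}.
$$

We have $|P\setminus Z|\ge(\delta-p)n/2$. For admissible $Z$, the average of $t_i^2$ over $P\setminus Z$ is $O(\alpha^{2/3}/\eta)$. So the average ratio has conditional mean at least $(1-\eta^2/3)\rho_r$.

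Call an admissible $Z$ *bad* if its average ratio is below $(1-2\eta^2/3)\rho_r$. Since $r>\alpha n$, $\rho_r$ is at least a constant times $\alpha^{1/6}$. The multiplicative Chernoff bound and Markov's inequality show that w.h.p., for all $r$, the bad fraction of $\mathcal Z_r$ is at most $\exp(-c_1\eta^4\alpha^{1/6}n)$. Here $c_1$ does not depend on $\alpha$ or $\eta$.

Adding a uniform element of $P\setminus Z$ to a uniform $Z\in\mathcal Z_r$ gives a uniform member of $\mathcal Z_{r-1}$. Consequently

$$
T_{r-1}\ge\Big(1-\frac{2\eta^2}3\Big)\rho_r\Big[T_r-(2/\eta)^{\theta/2}e^{-c_1\eta^4\alpha^{1/6}n}\Big]. \tag{11}
$$

We deduce by downward induction that $T_{r-1}\ge(1-\eta^2)\rho_rT_r$ at every step. Indeed,

$$
\prod_{r_0<r\le r_1}\rho_r\ge\binom{r_1+\theta}\theta^{-1/2}\ge\big(e(1+r_1/\theta)\big)^{-\theta/2}.
$$

So, as long as the induction holds, (10) gives

$$
T_r\ge e^{-\theta/2-3\eta\theta}. \tag{12}
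$$

For small $\alpha$, this is exponentially larger than the term subtracted in (11), because $\theta=O(\alpha^{2/3})n$. The induction therefore continues, and (12) holds at $r_0$.

*Step 3: an unweighted count.* For $Z\in\mathcal Z_{r_0}$, (G3) gives

$$
\mathbb E\big[e^{(1-3\eta)\theta Y_Z/2}\mathbf 1\{Z\text{ admissible}\}\big]\le\mathbb Ee^{(1-\eta)\chi^2_{r_0+1}/2}=\eta^{-(r_0+1)/2}\le e^{\eta\theta}.
$$

For small $\eta$ and $|Y-1|\ge\eta^{1/3}$, concavity gives $\log Y\le(1-3\eta)Y-1-\eta^{2/3}/4$. Sets with $|Y_Z-1|\ge\eta^{1/3}$ thus contribute at most $\exp(-\theta/2-\eta^{2/3}\theta/8+\eta\theta)$ to $\mathbb ET_{r_0}$.

By Markov's inequality, their contribution is w.h.p. less than half the right side of (12). Hence a fraction at least $e^{-\theta/2-\eta^{1/3}\theta}$ of $\mathcal Z_{r_0}$ satisfies $|Y_Z-1|<\eta^{1/3}$. These sets have

$$
\|\xi_Z\|\le(1+\eta^{1/3})\sigma. \tag{13}
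$$

*Step 4: the $\ell_1$ norm.* Given $N_Z$ satisfying (13), the mean of $\|x^\star+N\xi_Z\|_1$ is at most

$$
\|x_P^\star\|_1+\mu\|\xi_Z\|\,|P\setminus Z|+\sum_{i\in Q}f_{2\sigma}(x_i^\star)\le n\big[p+(\delta-p)\mu\sigma+O(\eta^{1/3}\sigma)\big].
$$

We used $\mathbb E|X+t|=|t|+e^{-|t|}\le1+t^2/2$ for $X\sim\mathsf{Laplace}(0,1)$.

By (G4), the norm exceeds its mean by $\eta\sigma n$ with probability at most $2e^{-\eta^2n/8}$. For small $\alpha$ this is exponentially smaller than $e^{-\theta}$. So w.h.p. we may discard such sets and keep at least half of those found in Step 3.

For each retained $Z$, minimize the $\ell_1$ norm over the points of $x^\star+N\mathbb R^D$ that vanish on $Z$. The affine space has codimension $n-D$, so this linear program has a basic optimal solution $x^Z$ with at least $D$ zeros. It satisfies the required $\ell_1$ bound.

*Step 5: separation.* Apply Lemma 1(c) with $\gamma=\alpha$, and put $t=c_\alpha/2$. The set $\Omega=\{i:|x_i^Z|\le t\}$ has fewer than $D+\alpha n$ elements.

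If $\|x^{Z'}-x^Z\|\le t\sqrt{\alpha n}$, then $|Z'\setminus\Omega|\le\alpha n$. Since $|Z'|=D-r_0$, the sets $Z'$ and $\Omega$ then differ in at most $5\alpha n$ places. There are at most $e^{nH(5\alpha)}$ such sets $Z'$.

Greedy selection thus gives a separated family while losing at most a factor $e^{nH(5\alpha)}$. Since $H(5\alpha)/\alpha^{2/3}\to0$ as $\alpha\to0$, the lemma follows from (9). □

*Proof of Proposition 2.* Let $h_0$ be the bracket in the lower bound of Lemma 4. Put $h'=h_0-\eta\alpha^{2/3}>0$ and $d=\lfloor h'n/L\rfloor$. By (2), $d/n\to0$ and $d/\log n\to\infty$.

Apply Lemma 4 to the first $m-d$ equations, so that $D=n-m+d$. By Lemma 1(a,c), $\|x-x^\star\|\le C\sqrt n$ on $F$.

The last $d$ rows of $\sqrt mA$ form a standard Gaussian matrix $G$ independent of $F$. Lemma 3, applied to $(F-x^\star)/(C\sqrt n)$, gives $x\in F$ with

$$
\|\sqrt m(Ax-y)\|=\|G(x-x^\star)\|\le C\sqrt{nd}\,e^{-L}=o(\epsilon).
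$$

By (G1), $s_{\min}(\sqrt mA)\ge c\sqrt n$. So there is $x'$ with $Ax'=y$ and $\|x'-x\|_1=o(\epsilon)$.

Let $\pi$ be the indicator of $D$ zeros of $x$, and take $a=\epsilon/(n-m)$ and $b=p/\delta$. This choice is feasible for large $n$, because $m-d\ge K$ and $a\to0$. Substitution gives

$$
V(x',\pi,a,b)\le v_n-dL+\frac\delta p(\|x\|_1-pn)+o(n).
$$

Since $dL=h'n-o(n)$, Lemma 4 bounds the right side by $v_n-nh+n\alpha^{2/3}(\Phi(s)+O(\eta))$. Rescaling $\eta$ finishes the proof. □

## 8 Appendix 3: a lower bound on the cost

From now on $D=n-m$, the range of $N$ is $\ker A$, and $\sigma=\|\xi\|$ for $x=x^\star+N\xi$. Define

$$
S(t)=\mathbb E\log\big(1+ze^{-(x_1^\star)^2/(2t^2)}\big)-(1-\delta)\log z,
$$

where the expectation is over the mixture law. For a set $Z$, let

$$
\Delta=\max\left\{\frac{\big|\,\|x_{Z^c}\|_1-\sum_{i\notin Z}f_\sigma(x_i^\star)\big|}{\sigma\sqrt{|Z^c|}},\ \left|\frac{\|N_{Z^c}\xi\|}\sigma-\sqrt{|Z^c|}\right|\right\}.
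$$

This measures how far the errors outside $Z$ are from a typical Gaussian sample. By Lemma 1(a), $\Delta\le3\sqrt n$.

**Proposition 3.** *Assume (2). W.h.p., every feasible point of (1) with $V\le v_n$ has $a=o(1)$ and $c\le\sigma\le C$. Moreover, there is a set $Z$ with $|Z|=D+o(n)$ and $\|x_Z\|_\infty=o(1)$ such that, for $t\in\{\sigma,2\sigma\}$,*

$$
V-v_n\ge m\log\frac{\|x\|_1}{pn}-nS(t)+\frac{U_Z}2\Big(\frac1{\sigma^2}-\frac1{t^2}\Big)+\frac{\Delta^2}2-o(n). \tag{14}
$$

*Proof.* *Step 1: reduction.* We have $v_n=-(1-\delta+o(1))nL$. So Lemmas 1 and 2 give $\ell\to\infty$, and $\tau\le\tau_n$ for a deterministic sequence $\tau_n\to0$. Take $Z$ and $d$ from Lemma 2.

Since $\|x_Z\|\le\tau\sqrt n$, Lemma 1(c) gives $d\le o(n)$. Inequality (6) and $V\le v_n$ give $d\ell\ge-O(n)$. Thus $|d|\le d_n$ for a deterministic $d_n=o(n)$. By Lemma 1(a), $\sigma\ge c$.

If $d\ge1$, then

$$
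\phi(d/n)\sqrt n\le s_{\min}(N'_Z)\le\tau\sqrt n/c. \tag{15}
$$

Since $\log(1/\tau)=(1-o(1))\ell$, this gives $d\ell\le O(n)$. Now (6) yields $\|x\|_1=O(n)$, so $\sigma\le C$ by Lemma 1(c).

Define $E_Z=d\max\{0,\log(\sqrt n/s_{\min}(N_Z'))\}$ if $d\ge1$, and $E_Z=0$ otherwise. By (15), $d\ell\le E_Z+o(n)$. Hence (6) becomes

$$
V-v_n\ge m\log\frac{\|x\|_1}{pn}-E_Z-o(n). \tag{16}
$$

*Step 2: small nets.* Consider all sets $Z$ with $\big||Z|-D\big|\le d_n$, and put

$$
\mathcal K_Z=\{\xi:c\le\|\xi\|\le C,\ \|N'_Z\xi\|\le\tau_n\sqrt n\}.
$$

Fix $0<\zeta<1$. We show that, on the event of Lemma 1, $\mathcal K_Z$ has a $\zeta$-net with at most $e^{\zeta n}$ points.

For a small fixed $\gamma$, enlarge $Z$ to a set $\tilde Z$ of size $D+\lceil\gamma n\rceil$. On a subspace of codimension at most $2\gamma n$,

$$
\|N_Z'\xi\|=\|N_{\tilde Z}\xi\|\ge\phi(\gamma)\sqrt n\|\xi\|.
$$

By the minimax principle, at most $2\gamma n$ eigenvalues of $N_Z'^\top N'_Z$ are below $\phi(\gamma)^2n$. So $\mathcal K_Z$ is within $o(1)$ of a subspace of dimension at most $2\gamma n$. The volume bound gives the net when $\gamma$ is small.

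Choose the net as a function of $N_Z'$ alone, taking it empty if no such net exists.

*Step 3: union bound.* Put

$$
\Gamma=\frac{\langle x^\star_Z,N_Z\xi\rangle}{\sqrt{U_Z}\,\|\xi\|}.
$$

Given $N_Z'$, at each net point the variables $\Gamma$ and $\Delta$ are independent. By (G4), $\mathbb P(\Gamma^2/2\ge v)\le2e^{-v}$ and $\mathbb P(\Delta^2/2\ge v)\le4e^{-v}$. The variable $E_Z$ is a function of $N'_Z$, and (G2) gives $\mathbb P(E_Z\ge v)\le e^{-v+o(n)}$.

Summing over $O(n^2)$ triples of integer levels, we obtain, for $0\le v\le3n$,

$$
\mathbb P\Big(\max_{\rm net}\big[E_Z+\tfrac12\Gamma^2+\tfrac12\Delta^2\big]\ge v\Big)\le e^{-v+\zeta n+o(n)}.
$$

Order the sets $Z$ under consideration by increasing $U_Z$, and let $\operatorname{rk}(Z)$ be the rank. Since $\sum_Z1/\operatorname{rk}(Z)\le1+n$, w.h.p. all sets and all net points satisfy

$$
E_Z+\tfrac12\Gamma^2+\tfrac12\Delta^2\le\log\operatorname{rk}(Z)+2\zeta n. \tag{17}
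$$

On $c\le\|\xi\|\le C$, both $\Gamma$ and $\Delta$ are bounded by $O(\sqrt n)$ and are $O(\sqrt n)$-Lipschitz, by Lemma 1(a). So (17) extends to $\mathcal K_Z$ with an additional error $C\zeta n$. As $\zeta$ is arbitrary, the total error can be taken to be $o(n)$.

At the point of Step 1, $\|x_Z\|=o(\sqrt n)$ implies $\Gamma^2=U_Z/\sigma^2+o(n)$. Finally,

$$
\operatorname{rk}(Z)\,z^{D}e^{-U_Z/(2t^2)-o(n)}\le\sum_{Z'\subseteq[n]}z^{|Z'|}e^{-U_{Z'}/(2t^2)}=\prod_{i=1}^n\big(1+ze^{-(x_i^\star)^2/(2t^2)}\big).
$$

By the Glivenko–Cantelli theorem, $\log\operatorname{rk}(Z)\le nS(t)+U_Z/(2t^2)+o(n)$, uniformly in $t$. Combining this with (16) and (17) proves (14). □

## 9 Appendix 4: proofs of Theorems 1 and 2

Since $h>0$, Proposition 2 shows that minimizers have $V\le v_n$ w.h.p. when $\alpha$ is small. So Proposition 3 applies to them.

We record three estimates. First, $f_\sigma(t)\ge\max\{|t|,\mu\sigma\}$ and $|P\setminus Z|\ge(\delta-p)n-o(n)$ give

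$$
\|x\|_1\ge pn-\|x^\star_{Z\cap Q}\|_1+(\delta-p)\mu\sigma n-\sigma\sqrt m\,\Delta-o(n). \tag{18}
$$

Second, for some $\Delta'$ with $|\Delta'|\le\Delta$,

$$
\|x-x^\star\|^2=\sigma^2(\sqrt m+\Delta')^2+U_Z+o(n). \tag{19}
$$

Third, separating the two mixture components gives

$$
S(t)\le h-\psi(\alpha^2/t^2)+p\min\{tI,\log(1+z)\}, \tag{20}
$$

where, for $X\sim\mathsf{Laplace}(0,1)$,

$$
\psi(w)=(1-p)\,\mathbb E\log\frac{1+z}{1+ze^{-wX^2/2}}.
$$

The function $\psi$ is nonnegative and increasing. Since $\mathbb EX^2=2$, we have $\psi(w)\sim(1-\delta)w$ as $w\to0$.

*Proof of Theorem 1.* The assertion $a=o(1)$ is part of Proposition 3. Fix $B>0$ with $\delta^2B^2/4\ge M'$. If $\sigma>B\alpha^{2/3}$, the error bound follows from Lemma 1(a). Suppose instead that $\sigma=s\alpha^{2/3}$ with $s\le B$.

By Lemma 1(a), $U_Z\le4\sigma^2n+o(n)$. Splitting the entries at modulus $\sigma^{2/3}$ gives

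$$
\|x^\star_{Z\cap Q}\|_1\le\sum_{i\in Q}|x_i^\star|\mathbf 1\{|x_i^\star|\le\sigma^{2/3}\}+\frac{U_Z}{\sigma^{2/3}}\le5\sigma^{4/3}n+o(n).
$$

Insert this in (18) and expand the logarithm, recalling that $\Delta\le3\sqrt n$. Since $(\delta/p)\sigma\sqrt m\Delta\le\Delta^2/4+O(\sigma^2)n$, we obtain

$$
m\log\frac{\|x\|_1}{pn}\ge\frac{\mu\delta(\delta-p)}p\sigma n-\frac{\Delta^2}4-O(\sigma^{4/3})n-o(n).
$$

Now (14) and (20), with $t=\sigma$, give

$$
\frac{V-v_n+nh}{n\alpha^{2/3}}\ge\frac{\psi(\alpha^{2/3}/s^2)}{\alpha^{2/3}}+\kappa s+\frac{\Delta^2}{4n\alpha^{2/3}}-O(\alpha^{2/9})-o(1). \tag{21}
$$

By Proposition 2, the left side is bounded above independently of $\alpha$. Monotonicity of $\psi$ then keeps $s$ bounded away from zero as $\alpha\to0$. On the remaining range of $s$, the sum of the first two terms on the right converges uniformly to $\Phi(s)$.

If $\kappa\le0$, then $\Phi$ is strictly decreasing. For small $\alpha$, (21) contradicts Proposition 2 applied at $2B$, so the case $s\le B$ does not occur.

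If $\kappa>0$, then $\Phi$ has the unique minimizer

$$
s_*=\big(2(1-\delta)/\kappa\big)^{1/3}.
$$

Compare (21) with Proposition 2 at $s_*$, for arbitrarily small $\eta$. This forces $s\to s_*$ and $\Delta^2/n\to0$, as $n\to\infty$ and then $\alpha\to0$. In this order of limits, (19) yields

$$
\frac{\mathsf{MSE}(x)-U_Z/n}{\alpha^{4/3}}\longrightarrow\delta s_*^2=M. \tag{22}
$$

Since $U_Z\ge0$, the theorem follows. □

*Proof of Theorem 2.* Take $C_0$ large and $k=\lceil2pn\rceil$. By [18], w.h.p. the restricted isometry constant of $A$ of order $2k$ is at most $1/4$. By [19], BP applied to $Aw$ then returns, for every $w$, a vector within Euclidean distance

$$
C'k^{-1/2}\min_{|T|\le k}\|w_{T^c}\|_1
$$

of $w$, with $C'$ absolute.

Taking $w=x^\star$ and $T=Q$ proves the statement about BP. Taking $w=x^\star_Q$, extended by zeros, shows that $x_Q^\star$ has the least $\ell_1$ norm among vectors with the same measurements. Hence every feasible $x$ satisfies

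$$
\|x\|_1\ge\|x_Q^\star\|_1-\|x_P^\star\|_1\ge(p-\alpha)n-o(n). \tag{23}
$$

Since $\delta\ge2p$, we have $\log(1+z)\le\log(1/p)$. Splitting the integral $I$ at $\sqrt{2\log(1+z)}$ gives

$$
I\le\sqrt2\log^{3/2}(1+z)+\sqrt{\pi/2}\le5\log^2(1/p).
$$

Therefore

$$
p\log(1+z)\le\frac\delta{C_0},\qquad pI\le\frac{5\delta^2}{C_0^2\,p}. \tag{24}
$$

In particular $\kappa>0$.

Apply (14) with $t=2\sigma$, together with (20), (23) and Proposition 2. For small $\alpha$,

$$
\frac{3U_Z}{8\sigma^2}+\frac{\Delta^2}2\le n\big[p\min\{2\sigma I,\log(1+z)\}+O(\alpha^{2/3})\big]\le\frac{2\delta n}{C_0}. \tag{25}
$$

Insert these bounds in (18), using $\|x^\star_{Z\cap Q}\|_1\le\sqrt{|Q|U_Z}$. For large $C_0$ this gives $\|x\|_1\ge n(p+\delta\sigma/2)-o(n)$. Applying (14) again, now with $t=\sigma$, we get

$$
\delta\log\Big(1+\frac{\delta\sigma}{2p}\Big)-p\min\{\sigma I,\log(1+z)\}\le O(\alpha^{2/3}).
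$$

The first term is at least $\frac\delta3\min\{\delta\sigma/p,1\}$. By (24), the subtracted term is at most half of that quantity. Hence $\sigma\le B\alpha^{2/3}$ for some $B$ independent of $\alpha$, and (22) applies to every minimizer.

Finally, the first inequality of (25) now gives $U_Z/n=O(\alpha^2)$. This is negligible compared with $\alpha^{4/3}$, which proves the theorem. □

## Abbreviations

2-LMM: two-component Laplace mixture model; BP: basis pursuit; MAP: maximum a posteriori; MSE: mean square error; w.h.p.: with high probability.
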